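\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{theorem}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\mas}{\mathsf{m}}
\newcommand{\reg}{\mathsf{R}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Bern}{\mathsf{Bern}}
\newcommand{\notto}{\not\rightarrow}
\newcommand{\stepa}[1]{\overset{\rm (a)}{#1}}
\newcommand{\stepb}[1]{\overset{\rm (b)}{#1}}

\title{Stochastic contextual bandits with graph feedback:\\ the lower bound from a coin test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wen, Han and Zhou proved that contextual bandits with $M$ contexts, feedback graph $G$ and complete cross-learning have minimax regret $\Omega(\sqrt{\beta_M(G)T})$ once $T\ge\beta_M(G)^3$, where $\beta_M(G)$ lies between the independence number and the maximum acyclic subgraph (MAS) number of $G$. We give a short, self-contained proof of this theorem for the same range of parameters, with the explicit constant $1/96$. A counting argument charges the regret to individual actions, and each action is then handled by testing a fair coin against a biased one with a fixed number of tosses. The only analytic step is one use of the Cauchy--Schwarz inequality. The proof needs no divergence between adaptive histories, no multiple testing inequality, and no estimate of how much the learner explores.
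\end{abstract}

\section{Introduction}
In a bandit problem with graph feedback, a directed graph $G$ specifies which rewards each action reveals. Without contexts, and for strongly observable graphs and long horizons, the optimal regret is $\sqrt{\alpha(G)T}$ up to logarithmic factors, where $\alpha(G)$ is the independence number \cite{MS11,ACDK15}. Adversarial contexts can make learning harder, even if each revealed action is seen under all contexts at once. Wen, Han and Zhou \cite{WHZ24} measured this effect by a quantity $\beta_M(G)$ which grows from the independence number to the MAS number as contexts are added. Their main theorem is a regret lower bound of order $\sqrt{\beta_M(G)T}$.

The obstacle in proving this bound is that the learner may play a plainly bad action in order to observe many others, including those that matter only for future contexts. The proof in \cite{WHZ24} carries the expected number of such plays through a Kullback--Leibler (KL) divergence computation, bounds it by the regret, and solves an inequality with the regret on both sides. In this paper we show that counting is enough. One bad play costs so much that it can be charged to all relevant actions simultaneously, and whether a given action collects many charges is decided by a bounded number of its rewards.

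\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\indic(\cdot)$ for an indicator, and $\Bern(p)$ for the Bernoulli law with mean $p$. In a directed graph, $a\to b$ means that $(a,b)$ is an edge, and $A\notto B$ means that no edge leads from the set $A$ to the set $B$. A set is independent if no edge joins two distinct members. The largest size of an independent set is $\alpha(G)$. The largest size of a set inducing no directed cycle, self-loops aside, is the MAS number $\mas(G)$.

\subsection{Our results}
We work in the model of \cite{WHZ24}. There are $M$ contexts, $K\ge2$ actions,\footnote{With a single action the regret is zero, so this condition is implicit in \cite{WHZ24}.} and a directed graph $G$ on $[K]$. The contexts $c_1,\dots,c_T$ are fixed before play. The reward arrays $(r_{t,c,a})_{c\in[M],a\in[K]}$ are i.i.d.\ over $t$, with entries in $[0,1]$ and unknown means $\mu_{c,a}$. In round $t$ the learner sees $c_t$, plays $a_t$, and observes $r_{t,c,a}$ for every $c\in[M]$ and every $a$ with $a_t\to a$. Let
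\[
\Reg=\sum_{t=1}^T\Big(\max_{a\in[K]}\mu_{c_t,a}-\mu_{c_t,a_t}\Big),
\qquad
\reg_T^\star(G,M)=\inf\,\sup\,\bE[\Reg],
\]
where the infimum is over randomized policies, and the supremum is over context sequences and reward laws. The graph quantity introduced in \cite{WHZ24} is
\begin{equation}\label{eq:beta}
\beta_M(G)=\max\Big\{\sum_{c=1}^M|I_c| : I_1,\dots,I_M\subseteq[K]\text{ disjoint and independent},\ I_i\notto I_j\text{ if }i<j\Big\},
\end{equation}
where empty sets are permitted. The following is \cite[Theorem 1.1]{WHZ24} with an explicit constant.

\begin{theorem}[Minimax lower bound]\label{thm:LB}
For every $G$ and $M$, and every $T\ge\beta_M(G)^3$,
\[
\reg_T^\star(G,M)\ge\frac1{96}\sqrt{\beta_M(G)T}.
\]
The bound holds even for independent Bernoulli rewards and one fixed nondecreasing context sequence known to the learner.
\end{theorem}

A nondecreasing sequence never returns to an earlier context. The theorem therefore covers the self-avoiding sequences for which \cite{WHZ24} gives a nearly matching algorithm. It requires no observability assumption on $G$. We do not revisit the upper bounds of that paper.

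The union of the sets in \eqref{eq:beta} is acyclic. Conversely, an acyclic set of size at most $M$ can be split into singletons and ordered as in \eqref{eq:beta}. Hence $\beta_M(G)=\mas(G)$ for $M\ge\mas(G)$, and we recover \cite[Corollary 1]{WHZ24}.

\begin{corollary}[Many contexts]
If $M\ge\mas(G)$ and $T\ge\mas(G)^3$, then $\reg_T^\star(G,M)\ge\sqrt{\mas(G)T}/96$.
\end{corollary}

\subsection{Related work}
The closest work is \cite[Appendix B]{WHZ24}, the only earlier proof for general $(G,M)$ that we know of. It was preceded by lower bounds for particular graphs on the actions \cite{HZW20} and for graphs on the contexts \cite{BGM19}. Our hard instance is a modification of the one in \cite{WHZ24}. We keep its ordered blocks of contexts, its independently drawn best actions, and its pattern of mean rewards. We use one action of known mean for all contexts, as Rigollet and Zeevi \cite{RZ10} do for two-armed bandits with covariates.

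Two further ideas come from bandits without contexts. Mannor and Shamir \cite{MS11} obtained the $\Omega(\sqrt{\alpha(G)T})$ bound by a reduction to the classical lower bound of \cite{ACFS02}, in which a play outside the independent set is traded for plays of the actions it reveals. Our charging of bad plays adapts that trade. Changing measure on the event that one arm is rarely sampled goes back to Lai and Robbins \cite{LR85}. It is used for the minimax bound in \cite[Chapter 2]{Sli19}, and a second-moment version appears in \cite[Section 4.1.1]{HLZH26}. Our contribution is a choice of counters and prior under which these two ideas prove the contextual theorem directly. No result of the papers above is used in the proof.

\section{Hard instance and proof of the lower bound}\label{sec:proof}
This section proves Theorem \ref{thm:LB}. Write $\beta=\beta_M(G)$. The instance has about $\beta$ candidate actions, and each is slightly better or slightly worse than a reference action, by $\Delta\asymp1/\sqrt n$ with $n\asymp T/\beta$. Observing an inferior candidate $n/2$ times is costly, and so is neglecting a superior one. The learner cannot avoid both mistakes, by the following standard fact, which is proved in Appendix \ref{app:coin}.

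\begin{lemma}[Coin test]\label{lem:coin}
For any randomized test between $\Bern(\frac12)$ and $\Bern(\frac12+\frac1{2\sqrt n})$ based on $n$ independent tosses, the two error probabilities sum to at least $1/3$.
\end{lemma}

\paragraph{The instance.}
If $\beta\ge2$, take sets $I_1,\dots,I_M$ attaining \eqref{eq:beta}, pick a reference action $s$ in the first nonempty one, and put $J_c=I_c\setminus\{s\}$. By \eqref{eq:beta},
\begin{equation}\label{eq:hidden}
\text{if }a\in J_c,\text{ then no action of }\{s\}\cup J_1\cup\dots\cup J_c\text{ other than }a\text{ points to }a.
\end{equation}
If $\beta=1$, take $s=1$, $J_1=\{2\}$, and all other $J_c$ empty; here \eqref{eq:hidden} will not be needed. In both cases set
\[
d=\sum_{c=1}^M|J_c|,\qquad n=\lfloor T/d\rfloor,\qquad \Delta=\frac1{4\sqrt n}.
\]
Then $\beta/2\le d\le\beta$. From $T\ge d^3$ we get $n\ge d^2$, and so $d\Delta\le1/4$.

Split the first $nd$ rounds into consecutive blocks $T_1,\dots,T_M$ with $|T_c|=n|J_c|$, and show context $c$ during $T_c$. Any leftover rounds get context $M$, and we discard their nonnegative regret. Independently for each $c$, let $u_c=s$ with probability $1/2$, and otherwise let $u_c$ be uniform on $J_c$ (if $J_c$ is empty, $u_c=s$). Given $u=(u_1,\dots,u_M)$, all rewards are independent Bernoulli variables with means
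\[
\mu_{c,a}=\begin{cases}
\frac12+\Delta & \text{if }a=s,\\
\frac12+2\Delta\,\indic(a=u_c) & \text{if }a\in J_c,\\
0 & \text{otherwise.}
\end{cases}
\]
Thus $u_c$ is the best action under context $c$. Fix a policy. Its worst-case expected regret is at least $\bE[\Reg]$, where from now on $\bE$ and $\bP$ include the draw of $u$.

\paragraph{Charging the regret to actions.}
Call a round $t\in T_c$ \emph{stray} if $a_t\notin\{s\}\cup J_c$. Let $X$ be the number of stray rounds in all blocks, and let $W_c$ be the number of rounds $t\in T_c$ with $a_t\ne u_c$. Each round counted by $W_c$ costs at least $\Delta$, and it costs at least $\Delta+1/2$ if it is stray. Since $d\Delta\le1/2$,
\begin{equation}\label{eq:split}
\Reg\ \ge\ \Delta\sum_{c=1}^M W_c+\frac X2\ \ge\ \Delta\sum_{c=1}^M\big(W_c+|J_c|X\big).
\end{equation}
For $a\in J_c$, define the counter
\[
N_a=\big|\{t\in T_1\cup\dots\cup T_c:\ a_t=a\text{ or }t\text{ is stray}\}\big|.
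\]
Playing $a$ before $T_c$ is stray, so the number of plays of $a$ within $T_c$ lies between $N_a-X$ and $N_a$. This bounds the $c$-th term of \eqref{eq:split} for each value of $u_c$:
\begin{itemize}
\item If $u_c=s$, then $W_c\ge\sum_{a\in J_c}(N_a-X)$, so $W_c+|J_c|X\ge\frac n2\sum_{a\in J_c}\indic(N_a\ge n/2)$.
\item If $u_c=a\in J_c$, then $W_c\ge n|J_c|-N_a$, so $W_c+|J_c|X\ge\frac n2|J_c|\,\indic(N_a<n/2)$.
\end{itemize}
For nonempty $J_c$, these values of $u_c$ have probabilities $1/2$ and $1/(2|J_c|)$. Taking expectations in \eqref{eq:split} therefore gives
\begin{equation}\label{eq:errors}
\bE[\Reg]\ \ge\ \frac{n\Delta}4\sum_{c=1}^M\sum_{a\in J_c}\Big[\bP\big(N_a\ge n/2\mid u_c=s\big)+\bP\big(N_a<n/2\mid u_c=a\big)\Big].
\end{equation}

\paragraph{Each bracket is the error of a coin test.}
Fix $c$ and $a\in J_c$. The conditions $u_c=s$ and $u_c=a$ differ only in the mean $\mu_{c,a}$, which is $\frac12$ under the first and $\frac12+\frac1{2\sqrt n}$ under the second. Given a coin with one of these two means, consider the following test. Draw $(u_{c'})_{c'\ne c}$ from the prior and run the policy. Toss the coin whenever a reward of the pair $(c,a)$ is revealed, and sample all other rewards from their known laws. Stop as soon as the running count for $N_a$ is at least $n/2$, and answer ``biased''. If block $T_c$ ends without this happening, stop and answer ``fair''.

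Until it stops, this run has the law of the true run given $u_c=s$ if the coin is fair, and given $u_c=a$ if it is biased. So the two error probabilities of the test are the two terms of the bracket in \eqref{eq:errors}.

The test uses at most $n$ tosses. Indeed, if $\beta\ge2$, then by \eqref{eq:hidden} every round of $T_1\cup\dots\cup T_c$ that reveals $a$ is stray or plays $a$. Each toss thus increases the count, and there are at most $\lceil n/2\rceil\le n$ tosses. If $\beta=1$, there are only $T=n$ rounds in all. We conclude that
\begin{equation}\label{eq:final}
\bE[\Reg]\ \stepa{\ge}\ \frac{n\Delta}{4}\cdot\frac d3\ =\ \frac{\sqrt{d\cdot nd}}{48}\ \stepb{\ge}\ \frac{\sqrt{2dT}}{96},
\end{equation}
where (a) applies Lemma \ref{lem:coin} to each of the $d$ brackets, and (b) uses $nd\ge T/2$. As $2d\ge\beta$, Theorem \ref{thm:LB} follows. \qed

\section{Discussions}

\subsection{Comparison with the original proof}
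The argument above dispenses with three parts of the proof in \cite[Appendix B]{WHZ24}.

\paragraph{The information-theoretic tools.}
The original proof applies the multiple testing inequality of \cite[Lemma 3]{GHRZ19} in every round, averages the exponents by convexity, and expands the KL divergence between adaptive histories by the chain rule. Here the test stops after a bounded number of tosses, so we only compare two product measures on $\{0,1\}^n$. The prior mass $1/2$ on $s$ gives both errors of each test the same weight in \eqref{eq:errors}, which is why binary tests suffice.

\paragraph{The exploration--exploitation tradeoff.}
The KL divergence in the original proof grows with the expected number of stray rounds. Controlling that number leads to an implicit inequality $\reg_T\ge C_1\sqrt{\beta T}\exp(-C_2\beta\reg_T/T)$ for the worst-case regret $\reg_T$. We never bound the number of stray rounds, because they only push the counters toward their thresholds. The condition $T\ge\beta^3$ serves to ensure, in \eqref{eq:split}, that one stray round can pay $\Delta$ to each of the $d$ counters.

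\paragraph{The regrouping of the independent sets.}
The original instance needs two actions of its own for each context. It therefore merges singletons with neighboring sets and keeps track of the edges inside the merged sets. It also refers the case $\beta=1$ to the full-information lower bound. With a shared reference action, singletons need no treatment, and $\beta=1$ is covered by the same computation.

\subsection{Short horizons}
Suppose $1\le T<\beta^3$, so that $\beta\ge2$ and $\lfloor T^{1/3}\rfloor\le\beta-1$. Delete actions from the sets $J_c$ until $d=\lfloor T^{1/3}\rfloor$. The derivation of \eqref{eq:final} needs only \eqref{eq:hidden} and $T\ge d^3$, and both hold. Since $2d\ge T^{1/3}$, the regret is at least $T^{2/3}/96$. Together with Theorem \ref{thm:LB}, this gives
\[
\reg_T^\star(G,M)\ge\frac1{96}\min\Big\{\sqrt{\beta_M(G)T},\ T^{2/3}\Big\}\qquad\text{for all }T\ge1.
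\]
A bound of this shape for particular graphs appears in \cite{HZW20}. We do not claim that it is tight for each graph at short horizons.

\begin{thebibliography}{WHZ24xx}

\bibitem[ACDK15]{ACDK15}
N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren.
Online learning with feedback graphs: Beyond bandits.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[ACFS02]{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[BGM$^+$19]{BGM19}
S.~Balseiro, N.~Golrezaei, M.~Mahdian, V.~Mirrokni, and J.~Schneider.
Contextual bandits with cross-learning.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1809.09582.

\bibitem[GHRZ19]{GHRZ19}
Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou.
Batched multi-armed bandits problem.
In \emph{Advances in Neural Information Processing Systems}, 2019.

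\bibitem[HLZH26]{HLZH26}
R.~Huang, Z.~Lyu, X.~Zhu, and Z.~Huang.
Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits.
arXiv:2603.13742, 2026.

\bibitem[HZW20]{HZW20}
Y.~Han, Z.~Zhou, and T.~Weissman.
Optimal no-regret learning in repeated first-price auctions.
arXiv:2003.09795, 2020.

\bibitem[LR85]{LR85}
T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem[MS11]{MS11}
S.~Mannor and O.~Shamir.
From bandits to experts: On the value of side-observations.
In \emph{Advances in Neural Information Processing Systems}, 2011. arXiv:1106.2436.

\bibitem[RZ10]{RZ10}
P.~Rigollet and A.~Zeevi.
Nonparametric bandits with covariates.
In \emph{Conference on Learning Theory}, 2010. arXiv:1003.1630.

\bibitem[Sli19]{Sli19}
A.~Slivkins.
Introduction to multi-armed bandits.
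arXiv:1904.07272, 2019.

\bibitem[WHZ24]{WHZ24}
Y.~Wen, Y.~Han, and Z.~Zhou.
Stochastic contextual bandits with graph feedback: from independence number to MAS number.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2402.18591.

\end{thebibliography}

\appendix
\section{Deferred Proof of Lemma \ref{lem:coin}}\label{app:coin}
Let $P$ and $Q$ be the laws of the $n$ tosses for the fair and the biased coin, and let $\phi:\{0,1\}^n\to[0,1]$ be the probability that the test answers ``biased''. Under $P$, the ratio $L=\mathrm{d}Q/\mathrm{d}P$ is a product of $n$ independent factors $1\pm1/\sqrt n$ with uniform signs. Hence $\bE_P[L]=1$ and $\bE_P[L^2]=(1+1/n)^n\le e$. By the Cauchy--Schwarz inequality,
\[
\bE_Q[\phi]-\bE_P[\phi]=\bE_P\big[(\phi-\tfrac12)(L-1)\big]\le\tfrac12\sqrt{e-1}\le\tfrac23 .
\]
The sum of the error probabilities is $\bE_P[\phi]+1-\bE_Q[\phi]\ge1/3$. \qed

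\end{document}
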